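# Which Symmetries Make Property Testing Tolerant?

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard property testing algorithm distinguishes functions that have a property from functions that are far from it. A *tolerant* testing algorithm must also accept functions that are close to the property, and a *distance approximation* algorithm must estimate the distance. For graph properties the three tasks are polynomially related, while for general properties they can be very far apart. We determine exactly which transitive symmetry groups force a polynomial relation.

Consider a family of transitive permutation groups. We prove that every invariant property has a distance approximation algorithm, with query complexity polynomial in that of its tester, if and only if the number of orbits on $q$-tuples is at most $q^{O(q)}$, uniformly over the family. There is no intermediate behavior. When the condition fails, there are invariant properties of Boolean functions for which even inverse-polynomial tolerance has superpolynomial cost. The same condition characterizes the families for which every tester can be made nonadaptive at polynomial cost.

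The upper bound extracts from the group a system of coordinates in which every adaptive tester can be simulated from independent samples. The lower bound constructs invariant properties that let a tester break the symmetry and find a short, easily destroyed proof.

## 1 Introduction

A property testing algorithm queries a function in a few places and decides whether it has a property $\mathcal P$ or is $\epsilon$-far from having it. Parnas, Ron and Rubinfeld [PRR04] introduced two stronger tasks. In *tolerant testing* the algorithm must also accept functions that are close to $\mathcal P$. In *distance approximation* it must estimate the distance to $\mathcal P$.

One of their concerns was how much tolerance follows from a standard tester alone. They showed that a tester making $q$ uniformly distributed queries yields one that tolerates distance $\Omega(1/q)$ [PRR04, Claim 3], and they pointed out that this guarantee is usually weak.

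The usual source of uniformly distributed queries is symmetry. If $\mathcal P$ is invariant under a transitive group of permutations of the domain, then a nonadaptive tester may shift its queries by a random group element. Sometimes symmetry gives much more. Every testable graph property has a distance approximation algorithm [FN07], and the overhead is polynomial [CS26]. Without symmetry no such statement holds [FF06].

This raises the question of what it is about a symmetry group that makes tolerance cheap. We answer it for all transitive groups.

### 1.1 Our Results

Let $\Gamma$ be a transitive group of permutations of a finite set $D$. Let $\mathrm{orb}_q(\Gamma)$ be the number of its orbits on $D^q$, that is, the number of essentially different ways to place $q$ queries. The *growth* $\kappa(\Gamma)$ is the least $\kappa\ge1$ such that

$$\mathrm{orb}_q(\Gamma)\le q^{\kappa q}\qquad\text{for every } q\ge2 .$$

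Let $Q(\mathcal P,\epsilon)$ be the query complexity of standard $\epsilon$-testing, with adaptivity and two-sided error allowed.

**Theorem 1** *Let $\mathcal G$ be a family of finite transitive permutation groups. The following are equivalent.*

1. *The growth $\kappa(\Gamma)$ is bounded over $\Gamma\in\mathcal G$.*
2. *The distance to $\mathcal P$ can be approximated to within $\pm\epsilon$ using $M$ queries.*
3. *$\mathcal P$ has a $(1/M,\epsilon)$-tolerant tester using $M$ queries.*
4. *$\mathcal P$ has a nonadaptive $\epsilon$-tester using $M$ queries.*

*Each of Items 2–4 means that there is a constant $C$ for which the statement holds for every $\Gamma\in\mathcal G$, every $\Gamma$-invariant property $\mathcal P$ of Boolean functions, and every $0<\epsilon\le1/2$, with*

$$M=\left(\frac{Q(\mathcal P,\epsilon/4)+1}{\epsilon}\right)^{C}.$$

Thus, over a whole symmetry class, weak tolerance of the kind observed in [PRR04] is equivalent to full distance approximation.

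**Groups of bounded growth.** For any finite alphabet $\Sigma$, we convert a $q$-query $\epsilon$-tester into a nonadaptive algorithm that approximates the distance to within $\epsilon+\delta$ using $(q\log|\Sigma|/\delta)^{C}$ queries (Theorem 2). The exponent $C$ depends only on the growth, and there is no dependence on $|D|$.

The symmetry groups of graphs, matrices and relations of fixed arity have bounded growth. The condition is preserved by direct products, by imprimitive wreath products, and by passing to transitive subgroups of bounded index. It is also preserved by arbitrary transitive covers with fibers of bounded size.

**Groups of unbounded growth.** For every $a$, each group of sufficiently large growth has an invariant Boolean property and a number $B\ge 2$ with the following behavior (Theorem 3). The property is testable with $B/\epsilon^4$ queries for all $\epsilon$. Yet distinguishing distance $B^{-a}$ from distance $10^{-6}$ requires $B^a$ queries.

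Neither multiple transitivity nor size protects against this:

- The affine group of $\mathbb F_2^n$ is 3-transitive, but it has an invariant property that is testable with $O(n^4+1/\epsilon)$ queries and needs $\Omega(2^{n/2})$ queries for tolerant testing.
- The automorphism group of a complete binary tree with $N$ leaves has $2^{N-1}$ elements. This is far more than the symmetry group of graphs with $N$ vertex pairs, but its growth is unbounded.

All our bounds concern queries rather than running time, and we do not optimize the exponents. The results characterize polynomial overhead. They do not decide for which groups constant query complexity is preserved with arbitrary overhead.

### 1.2 Techniques

**Coordinates for the group.** In a graph, a query is a pair of vertices, and under a random relabeling each of them is either a vertex already seen or a fresh random one. We show that every group of bounded growth has objects that behave like vertices, which we call *atoms*.

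The difficulty is with imprimitive groups. Their primitive pieces are known, but the pieces may be linked within one level and across levels, and they may be joined by small extensions that do not split. Rather than classify these possibilities, we identify a property of subgroups, being *free off* a set of atoms, that survives each query. It lets us simulate any adaptive algorithm from independent samples.

**Skeletons.** The distance of $f$ to $\mathcal P$ is approximately determined by the maximum, over all functions $g$, of the probability that $g$ passes the test and agrees with $f$ at a random point. In the new coordinates, $g$ labels small sets of sample points. We lower the size of the labeled sets one step at a time, until only a single short label remains. Like a skeleton in [PRR04], this label and a sample together define a solution on the entire domain.

**Breaking the symmetry.** Large growth has one of two causes: a primitive piece with few elements, or a long chain of block systems. In the first case a tester can identify the group element from a fixed pattern in the input. In the second it can navigate down the chain. Either way it finds a short pointer that makes testing easy. A tolerant tester must also work when that pointer has been destroyed.

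### 1.3 Related Work

**Testing versus estimation.** Fischer and Newman [FN07] proved that testable graph properties are estimable. The overhead was reduced to doubly exponential by Gishboliner, Kushnir and Shapira [GKS23], and to polynomial by Carenini and Seth [CS26]. The last result is the graph case of our Theorem 2.

Qualitative analogues are known for affine-invariant properties [HL13], for hypergraphs [JKKO17], and for index-invariant properties in the huge object model [CFG+24]. Each of these treats one symmetry. The systematic study of invariance in testing was put forward by Kaufman and Sudan [KS08].

**Symmetry and quantum speedups.** The closest classification is that of Ben-David et al. [BCG+20], who determine the primitive groups that allow superpolynomial quantum speedups. For imprimitive groups they show that a speedup exists if a primitive piece is small or if there are many pieces. Our lower bound follows the same division into cases. Here the constructions must give properties that are testable on all inputs and have a constant distance gap. A recent preprint [Sym26] continues the quantum study and also decomposes the domain into invariant blocks. These works compare quantum with classical queries, whereas we compare standard with tolerant testing.

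**Ideas that we use.** Section 4 generalizes the canonical graph testers of Goldreich and Trevisan [GT03]. Coordinatizing structures with few orbits is a classical theme in model theory [CH03]. Our only deep tool is the Cameron–Maróti theorem, which depends on the classification of finite simple groups.

Section 5 adapts the method of Goldreich, Goldwasser and Ron [GGR98], in which an optimal solution is rebuilt in batches, each guided by a fresh sample. We prove the version we need, where the payoff may depend arbitrarily on the sample points.

Separating standard from tolerant testing by an erasable proof is the idea of Fischer and Fortnow [FF06]. Our pointer is a simple proof of proximity in the sense of Gur and Rothblum [GR18].

### 1.4 Organization

- **Section 2:** Definitions.
- **Section 3:** The relation between growth and primitive components.
- **Section 4:** Simulating adaptive algorithms from independent samples.
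- **Section 5:** The distance approximation algorithm.
- **Section 6:** The lower bounds.
- **Section 7:** The proof of Theorem 1.

## 2 Definition of Problems

Logarithms are in base 2. Throughout, $D$ and $\Sigma$ are finite sets of size at least 2. For $f,g:D\to\Sigma$, let $\mathrm{dist}(f,g)$ be the fraction of points on which they differ.

A *property* is a nonempty set $\mathcal P\subseteq\Sigma^D$, and $\mathrm{dist}(f,\mathcal P)=\min_{g\in\mathcal P}\mathrm{dist}(f,g)$. The function $f$ is *$\epsilon$-far* from $\mathcal P$ if this distance exceeds $\epsilon$, and is *$\epsilon$-close* otherwise.

**Definition 1 (Testing and Distance Approximation)** *An $(\epsilon_1,\epsilon_2)$-tolerant tester accepts $\epsilon_1$-close functions and rejects $\epsilon_2$-far functions, each with probability at least $2/3$. An $\epsilon$-tester is a $(0,\epsilon)$-tolerant tester. An algorithm approximates the distance to within $\pm\epsilon$ if, with probability at least $2/3$, its output differs from $\mathrm{dist}(f,\mathcal P)$ by at most $\epsilon$.*

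An algorithm is *nonadaptive* if it chooses all its queries before seeing any answer. Algorithms may depend arbitrarily on the group and on the property.

**Definition 2 (Invariance)** *A property $\mathcal P$ is $\Gamma$-invariant if $f\circ\gamma\in\mathcal P$ for every $f\in\mathcal P$ and $\gamma\in\Gamma$.*

We write $\Gamma_x$ for the stabilizer of $x$. A group acts on a set $Y$ as a *giant* if it induces $\mathrm{Alt}(Y)$ or $\mathrm{Sym}(Y)$.

We use the following standard facts for $|Y|\ge7$ (see [DM96]):

- $\mathrm{Alt}(Y)$ is simple and has no proper subgroup of index less than $|Y|$.
- Every nontrivial normal subgroup of $\mathrm{Alt}(Y)$ or $\mathrm{Sym}(Y)$ contains $\mathrm{Alt}(Y)$.
- Every isomorphism $\mathrm{Alt}(Y')\to\mathrm{Alt}(Y)$ is induced by a unique bijection $Y'\to Y$.

## 3 General Observations

Fix $x_0\in D$ and a *maximal chain*

$$\Gamma=G_0>G_1>\dots>G_L=\Gamma_{x_0},$$

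in which each group is a maximal subgroup of the previous one. The cosets form a rooted tree on which $\Gamma$ acts. Its nodes at depth $i$ are $\Gamma/G_i$, and its leaves are the points of $D$.

The group $G_{i-1}$ induces a primitive group $H_i$ of degree $n_i=|G_{i-1}:G_i|$ on the children of the corresponding node. We call $H_1,\dots,H_L$ the *components* of the chain.

**Definition 3 (Bounded Chains)** *For an integer $d\ge1$, a maximal chain is $d$-bounded if $L\le d$ and $n_i\le(2\log|H_i|)^d$ for every $i$.*

**Claim 1** *If $\kappa(\Gamma)\le\kappa$, then every maximal chain is $\lceil4^\kappa\rceil$-bounded.*

**Proof:** The depth of the least common ancestor of two leaves is preserved by $\Gamma$. Hence $L+1\le\mathrm{orb}_2(\Gamma)\le4^\kappa$.

Next, fix a node at depth $i-1$ and choose one leaf below each of its children. If two $q$-tuples of chosen leaves lie in the same $\Gamma$-orbit, then the corresponding tuples of children lie in the same $H_i$-orbit. Therefore $n_i^q/|H_i|\le q^{\kappa q}$. Take $q=\max\{2,\lceil\log|H_i|\rceil\}$, which is at most $2\log|H_i|$. This gives $n_i\le2q^\kappa\le(2\log|H_i|)^{\kappa+1}$. ■

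A converse is proved in Lemma 3. The components of a bounded chain are described by the following theorem.

**Theorem (Cameron [Cam81], in the form of Maróti [Mar02])** *A primitive group $H$ of degree $n$ satisfies one of the following.*

1. *$\mathrm{Alt}(s)^t\le H\le\mathrm{Sym}(s)\wr\mathrm{Sym}(t)$, in the product action on $t$-tuples of $k$-subsets of $[s]$, so that $n=\binom sk^t$.*
2. *$H$ is one of the four 4-transitive Mathieu groups.*
3. *$|H|<n^{1+\lfloor\log n\rfloor}$.*

**Claim 2** *For every $d$ there is an integer $n_0$ such that each component of degree $n\ge n_0$ in a $d$-bounded chain is of the first type, with $kt\le3d$ and $s\ge n^{1/(3d)}$.*

**Proof:** For the other two types $\log|H|=O(\log^2n)$, so $n$ is bounded in terms of $d$.

For the first type we may assume $k\le s/2$. Then $n\ge(s/k)^{kt}\ge2^{kt}$, so $k,t\le\log n$. Also $\log|H|\le(st)^2$, and hence $n\le(2s^2t^2)^d$. For large $n$ these inequalities give $s/k\ge n^{1/(3d)}$. Substituting this into $n\ge(s/k)^{kt}$ gives $kt\le3d$. ■

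## 4 From Symmetry to Sampling

We first define the form into which algorithms will be converted. We identify a tuple with its set of entries when writing unions and inclusions.

**Definition 4 (Frames)** *An $(r,c)$-frame on $D$ consists of a finite probability space $(\Omega,\mu)$ and a set $\mathrm{supp}(x)\subseteq\Omega$ of size at most $r$ for each $x\in D$, such that at most $c$ points have the same support. For a tuple $z$ over $\Omega$, let*

$$D[z]=\{x\in D:\mathrm{supp}(x)\subseteq z\}.$$

*An $m$-sample algorithm draws $z\sim\mu^m$ and queries only points of $D[z]$. It may use $z$ and additional coins arbitrarily.*

Note that $|D[z]|\le c(m+1)^r$. For graphs, $\Omega$ is the vertex set and $D[z]$ is the set of pairs of sampled vertices. The goal of this section is the following lemma.

**Lemma 3** *Suppose that $\Gamma$ has a $d$-bounded chain. Let $r=3d^2$, $q\ge2$ and $0<\eta<1$.*

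1. *There are an $(r,c)$-frame with $c=q^{O_d(1)}$ and an integer $m\ge r$ with $m=O_d(q/\eta)$ for which the following holds. For every $q$-query algorithm $\mathcal A$, over any alphabet, there is an $m$-sample algorithm $\mathcal B$ such that for every $f$,*
$$\Big|\Pr[\mathcal B\text{ accepts }f]-\Pr_{\gamma\in\Gamma}[\mathcal A\text{ accepts }f\circ\gamma]\Big|\le\eta .$$
2. *$\mathrm{orb}_q(\Gamma)\le q^{O_d(q)}$. In particular, $\kappa(\Gamma)$ is bounded in terms of $d$.*

### 4.1 A Tree with Small and Giant Levels

Let $b=((3d)!)^d$ and $\theta_0=\max\{7,n_0,brq\}$, and define $\theta_{j+1}=\theta_j^{6d}$. There are at most $d$ components. Hence for some $\theta\in\{\theta_0,\dots,\theta_d\}$, no degree $n_i$ lies in $(\theta,\theta^{6d}]$. Fix this $\theta$, and note that $\theta=q^{O_d(1)}$.

**Claim 4** *There is a chain $\Gamma=\Gamma_0\ge\Gamma_1\ge\dots\ge\Gamma_N$, where $\Gamma_N$ has index at most $b$ in $\Gamma_{x_0}$, that consists of:*

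- *at most $d$ small steps, in which $|\Gamma_{i-1}:\Gamma_i|\le\theta$;*
- *at most $r$ giant steps, in which $\Gamma_{i-1}$ acts on $\Gamma_{i-1}/\Gamma_i$ as a giant of degree at least $3\theta$.*

**Proof:** We process the components in order. Suppose that we have reached a subgroup $\Lambda\le G_{i-1}$ of index at most $((3d)!)^{i-1}$.

If $n_i\le\theta$, pass to $\Lambda\cap G_i$. This is a small step, and $|G_i:\Lambda\cap G_i|\le|G_{i-1}:\Lambda|$.

Otherwise $n_i>\theta^{6d}$, and Claim 2 applies with $s>\theta^2$. The image of $\Lambda$ in $H_i$ has index at most $b<s$, so it contains $\mathrm{Alt}(s)^t$. First pass to the kernel of $\Lambda\to\mathrm{Sym}(t)$, which is a small step.

The coset $G_i$ corresponds to a $t$-tuple of $k$-subsets. Stabilize their $kt$ elements one at a time. At each stage the image of the current group contains the product of the alternating groups on the elements not yet fixed. Thus each step is giant, of degree at least $s-k\ge3\theta$.

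The resulting group lies in $G_i$. Its index in $\Lambda$ is at most $t!\,(k!)^t\,n_i\le(3d)!\,n_i$, so its index in $G_i$ is at most $((3d)!)^i$. ■

For the rest of the section we work with the coset tree of this new chain. Its nodes at level $i$ are $X_i=\Gamma/\Gamma_i$, and $Y_u$ denotes the set of children of a node $u$. There is a $\Gamma$-equivariant surjection $X_N\to D$ with fibers of size at most $b$.

Let $K_i$ be the kernel of the action on $X_i$. Then $\Gamma=K_0\ge K_1\ge\dots\ge K_N=1$.

### 4.2 Atoms

Call level $i$ *active* if it is giant and $K_{i-1}\ne K_i$. Fix an active level and let $K=K_{i-1}/K_i$. This group acts faithfully on $X_i$ and preserves every set $Y_u$ with $u\in X_{i-1}$.

The image of $K$ in $\mathrm{Sym}(Y_u)$ is normal in the giant induced by $\Gamma_u$. It is nontrivial for some $u$, and hence for all $u$ by transitivity. So it contains $\mathrm{Alt}(Y_u)$. The commutator subgroup $K'$ is therefore a subgroup of $\prod_u\mathrm{Alt}(Y_u)$ that projects onto every factor.

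Scott's lemma [Sco80] states that such a subgroup of a product of nonabelian finite simple groups is a direct product of full diagonal subgroups, one for each class in some partition of the factors. The isomorphisms within a class are induced by unique bijections. These identify all the sets $Y_u$ in the class with a single set $F$, and

$$K'=\prod_F\mathrm{Alt}(F).$$

We call each $F$ a *family* of level $i$, and call its elements *atoms*. All families of level $i$ have the same size, which is at least $3\theta$.

Two nodes of $X_i$ give the same atom exactly when they have the same stabilizer in $K'$. Since $K'$ is normal in $\Gamma/K_i$, the group $\Gamma$ permutes the atoms and the families of level $i$. The subgroup $K_{i-1}$ preserves each of these families, and the kernel of its action on their atoms is $K_i$.

**Definition 5 (Free Subgroups)** *Let $S$ be a set of atoms. A subgroup $H\le\Gamma$ is free off $S$ if it fixes every atom of $S$ and the following holds. For every family $F$, of level $i$ say, and every $\pi\in\mathrm{Alt}(F\setminus S)$, some element of $H\cap K_{i-1}$ acts as $\pi$ on $F\setminus S$ and fixes all other atoms of level $i$.*

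In particular, $\Gamma$ is free off $\emptyset$. The third item of the next lemma shows that the atoms account for all giant levels, including those that are not active.

**Lemma 5** *Let $H$ be free off $S$, where $|S|\le\theta$.*

1. *Every subgroup of $H$ of index at most $\theta$ is free off $S$.*
2. *If $H$ preserves a family $F$ and $a\in F\setminus S$, then the $H$-orbit of $a$ is $F\setminus S$, and $H_a$ is free off $S\cup\{a\}$.*
3. *If $H$ acts as a giant on a set $Y$ with $|Y|\ge3\theta$, then there are a family $F$ preserved by $H$ and an $H$-equivariant bijection between $F\setminus S$ and $Y$.*

**Proof:** Note that $|F\setminus S|\ge2\theta$ for every family $F$.

*Item 1.* Let $J\le H$ have index at most $\theta$, and let $F$ have level $i$. Then $J\cap K_{i-1}$ has index at most $\theta$ in $H\cap K_{i-1}$. Its image on the atoms of level $i$ therefore meets $\mathrm{Alt}(F\setminus S)$ in a subgroup of index at most $\theta$. That subgroup must be all of $\mathrm{Alt}(F\setminus S)$.

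*Item 2.* The statement about the orbit is immediate from the definition. Let $F$ have level $i$. Consider a family $F'$ of level $j$ and a permutation $\pi\in\mathrm{Alt}(F'\setminus(S\cup\{a\}))$. Choose $h\in H\cap K_{j-1}$ that realizes $\pi$ as in Definition 5.

If $j\ge i$, then $h$ already fixes $a$. If $j<i$, then $h(a)\in F\setminus S$, so some $h'\in H\cap K_{i-1}$ maps $h(a)$ to $a$. Since $K_{i-1}\le K_j$, the element $h'h$ lies in $H_a\cap K_{j-1}$ and still realizes $\pi$.

*Item 3.* Let $\rho:H\to\mathrm{Sym}(Y)$ be the action. Choose $i$ such that $\rho(H\cap K_{i-1})\ne1$ and $\rho(H\cap K_i)=1$. The first of these groups is normal in $\rho(H)$, so it contains $\mathrm{Alt}(Y)$. The restriction of $\rho$ to $H\cap K_{i-1}$ factors through the image $R$ of this group in $K_{i-1}/K_i$.

If level $i$ were small, then $R$ would embed in a power of $\mathrm{Sym}(\theta)$, and its order would have no prime factor above $\theta$. But by Bertrand's postulate $|\mathrm{Alt}(Y)|$ has such a factor. Hence level $i$ is giant, and it is active because $R\ne1$.

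Since $H$ is free off $S$, we have

$$\prod_F\mathrm{Alt}(F\setminus S)\ \le\ R\ \le\ \prod_F\mathrm{Sym}(F\setminus S),$$

where $F$ ranges over the families of level $i$. The group on the left is the commutator subgroup of $R$, so $\rho$ maps it onto $\mathrm{Alt}(Y)$. The images of its factors are commuting normal subgroups of a nonabelian simple group. Thus exactly one factor $\mathrm{Alt}(F\setminus S)$ has a nontrivial image, and it is mapped isomorphically onto $\mathrm{Alt}(Y)$.

Conjugation by $H$ preserves this distinguished factor, so $H$ preserves $F$. Let $\beta:F\setminus S\to Y$ be the unique bijection inducing the isomorphism. For every $h\in H$, the bijection $\rho(h)^{-1}\beta h$ induces the same isomorphism, and so equals $\beta$. Hence $\beta$ is equivariant. ■

### 4.3 The Frame

Going down the tree, we assign to each node $u$ a set $S(u)$ of at most $r$ atoms such that $\Gamma_u$ is free off $S(u)$. The root receives $\emptyset$.

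- If the children of $u$ are on a small level, let $S(v)=S(u)$ for every child $v$. This is valid by Item 1 of Lemma 5.
- If they are on a giant level, Item 3 gives a family $F_u$ preserved by $\Gamma_u$ and a $\Gamma_u$-equivariant bijection $v\mapsto a(v)$ from $Y_u$ to $F_u\setminus S(u)$. Let $S(v)=S(u)\cup\{a(v)\}$. This is valid by Item 2.

For each active level $i$, take a set $\Omega_i$ of the same size as its families, with these sets pairwise disjoint. For each family $F$ of level $i$, fix an arbitrary bijection $F\to\Omega_i$. Together these define a map $\lambda$ from atoms to $\Omega=\bigcup_i\Omega_i$. The distribution $\mu$ chooses a uniform active level $i$ and then a uniform element of $\Omega_i$. If there are no active levels, then all the sets $S(u)$ are empty and we let $\Omega$ be a single point.

For each $x\in D$, fix a leaf $\tilde x$ that maps to $x$, and define

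$$\mathrm{supp}(x)=\lambda(S(\tilde x)).$$

To count the points with a given support, follow the path to $\tilde x$ from the root. There are at most $\theta$ choices at a small level. There are at most $r$ choices at a giant level, since $v\mapsto\lambda(a(v))$ is injective on siblings. Thus we have an $(r,c)$-frame with $c=\theta^dr^r=q^{O_d(1)}$.

### 4.4 The Simulation

**Proof of Lemma 3:** We run $\mathcal A$ on $f\circ\gamma$, revealing the uniformly chosen $\gamma$ only as needed. When $\mathcal A$ queries $x$, we reveal $\gamma$ on all leaves that map to $x$ and on their ancestors, parents before children. This determines $\gamma x$, and all leaves that map to $\gamma x$ are among the revealed images. In total, at most $brq\le\theta$ nodes on giant levels are revealed.

Let $H$ be the pointwise stabilizer of the images revealed so far, and let $S$ be the union of the sets $S(w)$ over these images $w$. Then $|S|\le\theta$. Conditioned on the history, $\gamma$ is uniform in a coset $H\gamma_0$. We maintain the invariant that $H$ is free off $S$.

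Suppose that the next node is $v$, and that its parent has image $u$. Then $H\le\Gamma_u$, and $\gamma v$ is uniform in the $H$-orbit of $w=\gamma_0v\in Y_u$. There are three cases.

1. *The level is small.* Choose $\gamma v$ using private coins. The set $S$ is unchanged, and the invariant holds by Item 1 of Lemma 5.
2. *The level is giant and $a(w)\in S$.* Then $H$ fixes $w$. Hence $\gamma v=w$, and $H$ and $S$ are unchanged.
3. *The level is giant and $a(w)\notin S$.* By Item 2 of Lemma 5, $\gamma v$ is the child corresponding to a uniform atom $a\in F_u\setminus S$. The invariant holds for $H_a$ and $S\cup\{a\}$.

In the third case, $\mathcal B$ scans the unused entries of $z$ until it finds one in $\lambda(F_u\setminus S)$, and takes $a$ to be the corresponding atom. Each entry succeeds with probability at least $1/(2r)$, and the atom obtained is uniform.

With an infinite sequence $z$ the simulation is exact, and it uses at most $2br^2q$ entries in expectation. Let $m=\lceil2br^2q/\eta\rceil$, and let $\mathcal B$ reject if it runs out of entries. By Markov's inequality this has probability at most $\eta$. Every point queried has its support in $\lambda(S)\subseteq z$. This proves the first item.

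For the second item, fix a set $W$ consisting of $\theta+1$ elements from each $\Omega_i$. Run the process on any $q$-tuple of points. In the third case we can always choose an atom with $\lambda(a)\in W$. Hence some element of $\Gamma$ maps the tuple into $D[W]$. Since $|D[W]|=q^{O_d(1)}$, there are at most $q^{O_d(q)}$ orbits. ■

## 5 Distance Approximation for Groups of Bounded Growth

In this section we prove the upper bound.

**Theorem 2** *For every $\kappa$ there is a constant $C$ for which the following holds. Let $\Gamma$ be transitive with $\kappa(\Gamma)\le\kappa$. Let $\mathcal P\subseteq\Sigma^D$ be $\Gamma$-invariant, and suppose that it has an $\epsilon$-tester making $q\ge1$ queries. Then for every $0<\delta\le1/2$ there is a nonadaptive algorithm that makes at most $(q\log|\Sigma|/\delta)^C$ queries and outputs $\hat\epsilon$ such that, with probability at least $2/3$,*

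$$\mathrm{dist}(f,\mathcal P)-\epsilon-\delta\ \le\ \hat\epsilon\ \le\ \mathrm{dist}(f,\mathcal P)+\delta .$$

### 5.1 Labeling Games

Fix $(\Omega,\mu)$ and $m\ge2$. Let $E_j$ be the collection of subsets of $\Omega$ of size at most $j$.

**Definition 6 (Games)** *A $(j,\ell)$-game assigns a payoff $\varphi(z,g)\in[0,1]$ to each $z\in\Omega^m$ and each labeling $g:E_j\to\{0,1\}^\ell$. The payoff may depend only on $z$ and on the labels of subsets of $z$. The value of the game is*

$$\mathrm{val}(\varphi)=\max_g\ \mathrm E_{z\sim\mu^m}[\varphi(z,g)].$$

*For $W\subseteq\Omega$, let $\varphi|W$ denote the list of functions $\varphi(z,\cdot)$ with $z\in W^m$.*

**Lemma 6** *Let $1\le j\le m$, $\ell\ge1$ and $0<\eta<1$. There are integers $s,\ell'\le(m\ell/\eta)^{O(j)}$ and a rule that assigns to every $(j,\ell)$-game $\varphi$ and every $Z\in\Omega^s$ a $(j-1,\ell')$-game $\varphi_Z$, such that:*

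1. *for every $W$, the list $\varphi_Z|W$ is determined by $Z$ and $\varphi|(W\cup Z)$;*
2. *$\mathrm{val}(\varphi_Z)\le\mathrm{val}(\varphi)$;*
3. *$\mathrm E_{Z\sim\mu^s}[\mathrm{val}(\varphi_Z)]\ge\mathrm{val}(\varphi)-2\eta$.*

**Proof:** Let $p=\lceil m^{2j}/\eta\rceil$, $t=\lceil4\ell m^{2j}/\eta^2\rceil$ and $s=ptm$. View $Z$ as a list of tuples $y^{k,i}\in\Omega^m$, for $k\in[p]$ and $i\in[t]$.

*Colors.* Color the $j$-element subsets of $\Omega$ with $p$ colors. Call $z$ *clean* if its $j$-element subsets have distinct colors. By considering a random coloring, we can fix one, independently of $\varphi$, under which $z\sim\mu^m$ is clean with probability at least $1-\eta$.

Let $\psi(z,g)=\varphi(z,g)$ for clean $z$, and $\psi(z,g)=0$ otherwise. Let $\Psi(g)=\mathrm E_z[\psi(z,g)]$.

*Scores.* Let $e=\{a_1,\dots,a_j\}$, listed in a fixed order. Let $\mathcal I$ be the set of injections $I:[j]\to[m]$. For $y\in\Omega^m$, let $y^{I,e}$ be obtained by writing $a_1,\dots,a_j$ in positions $I(1),\dots,I(j)$. Let $n_e(z)$ be the number of $I$ with $z^{I,e}=z$, which is positive exactly when $e\subseteq z$. Write $g^{e\leftarrow\sigma}$ for $g$ with the label of $e$ changed to $\sigma$. Define

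$$V_g(e,\sigma;y)=\frac1{|\mathcal I|}\sum_{I\in\mathcal I}\frac{\psi(y^{I,e},g^{e\leftarrow\sigma})}{n_e(y^{I,e})},\qquad w(e)=|\mathcal I|\prod_{a\in e}\mu(a).$$

Then $V_g(e,\sigma;y)\in[0,1]$ and $\sum_ew(e)\le m^j$. Let $\bar V_g(e,\sigma)=\mathrm E_y[V_g(e,\sigma;y)]$. Summing over the occurrences of $e$ in $z$ gives

$$\mathrm E_z\big[\mathbf 1_{e\subseteq z}\,\psi(z,g^{e\leftarrow\sigma})\big]=w(e)\,\bar V_g(e,\sigma).$$

A clean tuple contains at most one set of each color. Hence, if $g'$ differs from $g$ only on sets of color $k$, then

$$\Psi(g')-\Psi(g)=\sum_{e\text{ of color }k}w(e)\Big(\bar V_g(e,g'(e))-\bar V_g(e,g(e))\Big).\tag{1}$$

*Rebuilding an optimal labeling.* Let $g_0$ be optimal for $\varphi$. For $k=1,\dots,p$, obtain $g_k$ from $g_{k-1}$ by giving each set $e$ of color $k$ the lexicographically first label $\sigma$ that maximizes

$$\frac1t\sum_{i=1}^tV_{g_{k-1}}(e,\sigma;y^{k,i}).\tag{2}$$

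The tuples $y^{k,1},\dots,y^{k,t}$ are independent of $g_{k-1}$. By Hoeffding's lemma, the expected maximum over $\sigma$ of the deviation of (2) from its mean is at most $\sqrt{\ln(2^{\ell+1})/(2t)}\le\sqrt{\ell/t}$. Thus each difference in parentheses in (1) has expectation at least $-2\sqrt{\ell/t}$. Summing over the colors,

$$\mathrm E_Z[\Psi(g_p)]\ \ge\ \Psi(g_0)-2m^j\sqrt{\ell/t}\ \ge\ \mathrm{val}(\varphi)-2\eta.\tag{3}$$

*The new game.* Apart from $\sigma$, the $i$'th term of (2) uses only labels of sets $e'\in E_j$ with $e'\subseteq e\cup y^{k,i}$ and $e'\ne e$. For such a set, $|e'\cap e|\le j-1$ and $e'\setminus e\subseteq y^{k,i}$. So its label can be stored at the smaller set $e'\cap e$.

Accordingly, a new label is a table of $\ell$-bit entries. It has one main entry, and one entry for each triple $(k,i,u)$ with $u\in E_j$ and $u\subseteq y^{k,i}$. It fits in $\ell'=\ell(1+pt(m+1)^j)$ bits.

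Given $h:E_{j-1}\to\{0,1\}^{\ell'}$, define a labeling $\mathrm{Dec}(h)$ of $E_j$ as follows.

- A set $e$ of size less than $j$ receives the main entry of $h(e)$.
- A set $e$ of size $j$ and color $k$ receives the first maximizer of (2), where in the $i$'th term the label of each $e'\ne e$ is read from entry $(k,i,e'\setminus e)$ of $h(e'\cap e)$.

Let $\varphi_Z(z,h)=\varphi(z,\mathrm{Dec}(h))$. The label $\mathrm{Dec}(h)(e)$ is determined by $Z$, by $\varphi|(e\cup Z)$, and by the values of $h$ on subsets of $e$. Hence $\varphi_Z$ is a $(j-1,\ell')$-game and Item 1 holds. Item 2 holds because $\mathrm{Dec}(h)$ is a labeling for $\varphi$.

Finally, for each $v\in E_{j-1}$ let $h(v)$ have main entry $g_0(v)$, and let its entry $(k,i,u)$ be $g_{k-1}(v\cup u)$ whenever $|v\cup u|\le j$. Then $\mathrm{Dec}(h)=g_p$. Since $\varphi\ge\psi$, Item 3 follows from (3). ■

**Lemma 7** *Let $1\le r\le m$. The value of an $(r,\ell)$-game $\varphi$ can be estimated to within $\pm\eta$, with probability at least $2/3$, from $Z$ and $\varphi|Z$, where $Z$ consists of $(m\ell/\eta)^{O_r(1)}$ independent samples from $\mu$.*

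**Proof:** Apply Lemma 6 for $j=r,\dots,1$, each time with fresh samples and with parameter $\eta/(24r)$. The total loss in value is nonnegative and has expectation at most $\eta/12$. So it is at most $\eta/2$ with probability at least $5/6$.

The result is a $(0,\ell_0)$-game with $\ell_0=(m\ell/\eta)^{O_r(1)}$. It has only $2^{\ell_0}$ labelings. Using $O(\ell_0/\eta^2)$ fresh tuples, we estimate all their expected payoffs to within $\eta/2$ with probability at least $5/6$, and output the largest estimate. By Item 1 of Lemma 6, the computation needs only $\varphi|Z$, where $Z$ is the list of all samples drawn. ■

### 5.2 The Distance Approximation Algorithm

Let $\eta=\delta/3$. Reduce the error probability of the given tester to $\eta$ by repetition.

Define an algorithm $\mathcal A$ whose input is a pair $(f,g)$, viewed as a function $D\to\Sigma^2$. It runs the amplified tester on $g$ and picks an independent uniform point $x$. It accepts if the tester accepts and $f(x)=g(x)$. It makes $O(q\log(1/\eta))$ queries.

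By Claim 1 and Lemma 3, we obtain an $(r,c)$-frame and an $m$-sample algorithm $\mathcal B$ that simulates $\mathcal A$ with error $\eta$.

Let $\ell=c\lceil\log|\Sigma|\rceil$. For each $e\in E_r$, fix a surjection from $\{0,1\}^\ell$ onto the assignments to the points with support $e$. Then every labeling encodes a function $g:D\to\Sigma$, and every function is encoded.

Let $\varphi_f(z,g)$ be the probability that $\mathcal B$ accepts $(f,g)$ given the sample $z$. This is an $(r,\ell)$-game, and $\varphi_f|Z$ is determined by the values of $f$ on $D[Z]$.

**Algorithm 1 (Distance Approximation)**

1. Draw the sample $Z$ of Lemma 7.
2. Query $f$ on all of $D[Z]$.
3. Compute the estimate $\hat v$ of $\mathrm{val}(\varphi_f)$, and output $\hat\epsilon=1-\hat v$.

**Proof of Theorem 2:** The algorithm is nonadaptive, and makes at most $c(|Z|+1)^r=(q\log|\Sigma|/\delta)^{O_\kappa(1)}$ queries.

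Let $\mathrm{acc}(g)$ be the probability that the amplified tester accepts $g\circ\gamma$, for uniform $\gamma$. Then $\mathcal A$ accepts $(f\circ\gamma,g\circ\gamma)$ with probability

$$\Phi(g)=\mathrm{acc}(g)\cdot\big(1-\mathrm{dist}(f,g)\big).$$

Write $\Delta=\mathrm{dist}(f,\mathcal P)$. By invariance, $g\circ\gamma$ and $g$ have the same distance to $\mathcal P$. Therefore:

- if $g\in\mathcal P$ is closest to $f$, then $\Phi(g)\ge1-\Delta-\eta$;
- if $g$ is $\epsilon$-far from $\mathcal P$, then $\Phi(g)\le\eta$;
- if $g$ is $\epsilon$-close to $\mathcal P$, then $\mathrm{dist}(f,g)\ge\Delta-\epsilon$, and so $\Phi(g)\le1-\Delta+\epsilon$.

It follows that

$$\Delta-\epsilon-\eta\ \le\ 1-\max_g\Phi(g)\ \le\ \Delta+\eta .$$

The value of $\varphi_f$ is within $\eta$ of $\max_g\Phi(g)$. With probability at least $2/3$, the estimate $\hat v$ is within $\eta$ of that value. The theorem follows. ■

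## 6 Lower Bounds for Groups of Large Growth

Let $\epsilon_0=10^{-6}$. In this section we prove the following theorem.

**Theorem 3** *For every $a\ge1$ there is a constant $\kappa_a$ for which the following holds. For every transitive group $\Gamma$ with $\kappa(\Gamma)>\kappa_a$, there are a $\Gamma$-invariant property $\mathcal P$ of Boolean functions and a number $B\ge2$ such that:*

1. *$Q(\mathcal P,\epsilon)\le B/\epsilon^4$ for every $0<\epsilon\le1/2$;*
2. *$B^{-a}<\epsilon_0$, and every $(B^{-a},\epsilon_0)$-tolerant tester for $\mathcal P$ makes at least $B^a$ queries.*

### 6.1 A Property with a Pointer

Let $A$ be even and let $k\ge8$ be a multiple of 4. Write a string $w\in\{0,\dots,A-1\}^k$ as $(u,v,p)$, where $u$ and $v$ are indexed by $\mathbb Z_{k/4}$ and $p$ has length $k/2$. The parities of the first $\lceil\log k\rceil$ letters of $p$ encode an integer $s(w)$ in binary. Define

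$$\mathrm{Shift}_{A,k}=\{w:\ v_i=u_{i+s(w)}\text{ for all }i\}.$$

This property has $A^{3k/4}$ members. It is testable with $O(\log k+1/\epsilon)$ queries: read $s(w)$ and check $O(1/\epsilon)$ random equations.

Let $\mathcal N$ be the uniform distribution on strings. Let $\mathcal Y$ choose $u$, $p$ and $s\in\mathbb Z_{k/4}$ uniformly and independently, and set $v_i=u_{i+s}$. A string drawn from $\mathcal Y$ can be moved into $\mathrm{Shift}_{A,k}$ by changing at most $\lceil\log k\rceil$ letters.

**Claim 8** *Let $w\mapsto f_w$ be a map such that each value of $f_w$ depends on at most one fixed letter of $w$. Suppose that $f_w$ is always $\epsilon_1$-close to $\mathcal P$ for $w\sim\mathcal Y$, and is $\epsilon_0$-far from $\mathcal P$ with probability at least $9/10$ for $w\sim\mathcal N$. Then every $(\epsilon_1,\epsilon_0)$-tolerant tester for $\mathcal P$ makes at least $\sqrt{k/5}$ queries.*

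**Proof:** A $q$-query tolerant tester distinguishes $\mathcal Y$ from $\mathcal N$ with advantage at least $2/3-1/3-1/10>1/5$, using at most $q$ queries to $w$.

Choose an independent uniform $s$ in the experiment $\mathcal N$ as well. The two experiments can be coupled to agree until both $v_i$ and $u_{i+s}$ have been queried for some $i$. Under $\mathcal N$ the queries are independent of $s$. They contain at most $q^2/4$ pairs with one position in $u$ and one in $v$, and each pair matches $s$ with probability $4/k$. Thus the advantage is at most $q^2/k$. ■

### 6.2 A Component with Few Elements

**Lemma 9** *Let $H$ be transitive on $[n]$, let $K=\log|H|$, and suppose that $n\ge200K^2$. There is an $H$-invariant Boolean property that is testable with $O(K^2+1/\epsilon)$ queries, and for which distinguishing $((\log n)/n)$-close functions from $\epsilon_0$-far functions requires $\sqrt n/5$ queries.*

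**Proof:** Let $m(g)$ be the number of points moved by $g\in H$. We first recall why $m(g)\ge n/K$ for $g\ne1$. By fixing points greedily, we find a set of at most $K$ points whose pointwise stabilizer is trivial. Every translate of this set contains a point moved by $g$. Averaging over the translates gives $K\,m(g)/n\ge1$.

*The pattern.* Choose $\rho:[n]\to\{0,1,*\}$ uniformly at random. Call $x$ a *conflict* for $g$ if $\{\rho(x),\rho(gx)\}=\{0,1\}$.

For $g\ne1$ there are at least $m(g)/3$ disjoint pairs $\{x,gx\}$. Each gives a conflict independently with probability $2/9$. By a Chernoff bound, $g$ has fewer than $m(g)/27$ conflicts with probability at most $e^{-m(g)/108}$. The sum of these probabilities is at most $2^Ke^{-n/(108K)}<1/2$. Also, $\rho$ has at least $n/4$ stars with probability greater than $1/2$.

We can thus fix $\rho$ with at least $n/4$ stars such that every $g$ has at least $m(g)/27$ conflicts. Keep $k$ of the stars, where $n/5\le k\le n/4$ and $4\mid k$, and change the others to 0. For $w\in\{0,1\}^k$, let $f_w$ be $\rho$ with the stars filled in by $w$. Define

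$$\mathcal P=\{f_w\circ g:\ w\in\mathrm{Shift}_{2,k},\ g\in H\}.$$

*The tester.* Query $f$ at $O(K^2)$ uniform points. Find $g\in H$ such that $\rho(gx)\in\{f(x),*\}$ for every sampled $x$, and reject if there is none. Then compare $f\circ g^{-1}$ with $\rho$ at $O(1/\epsilon)$ random positions without stars, and run the $(\epsilon/2)$-tester for $\mathrm{Shift}_{2,k}$ on the starred positions.

Suppose that $f=f_w\circ g_0\in\mathcal P$. Each $g\ne g_0$ is ruled out by at least a $1/(27K)$ fraction of the points. So with probability at least $9/10$ only $g_0$ survives, and the tester accepts. If $f$ is $\epsilon$-far from $\mathcal P$, then whichever $g$ is chosen, one of the two checks rejects with probability at least $2/3$.

*The lower bound.* For $w\sim\mathcal Y$, the function $f_w$ is $((\log n)/n)$-close to $\mathcal P$.

A Hamming ball of relative radius $1/50$ contains at most $2^{0.15k}$ strings. Hence $w\sim\mathcal N$ is $(1/50)$-far from $\mathrm{Shift}_{2,k}$ with probability at least $1-2^{-k/10}>9/10$. For such a $w$, and any $w'\in\mathrm{Shift}_{2,k}$, we have $\mathrm{dist}(f_w,f_{w'})>1/250$.

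If $m(g)\le n/500$, it follows that $\mathrm{dist}(f_w,f_{w'}\circ g)>1/500$. Otherwise the conflicts for $g$ give $\mathrm{dist}(f_w,f_{w'}\circ g)>1/13500$. So $f_w$ is $\epsilon_0$-far from $\mathcal P$, and Claim 8 applies. ■

**Claim 10** *If a component $H_i$ of $\Gamma$ satisfies the hypothesis of Lemma 9, then there is a $\Gamma$-invariant Boolean property that is testable with $O(K^2/\epsilon^3)$ queries and satisfies the same lower bound.*

**Proof:** For each node $u$ at depth $i-1$, identify its children with $[n_i]$ by means of an element of $\Gamma$ that maps the node $G_{i-1}$ to $u$. Let $\mathcal P^*$ consist of the functions $f$ such that, for every $u$, the function $f$ is constant below each child of $u$ and the resulting function on $[n_i]$ lies in $\mathcal P$. Since $\mathcal P$ is $H_i$-invariant, $\mathcal P^*$ is $\Gamma$-invariant.

If $f$ is $\epsilon$-far from $\mathcal P^*$, then for at least an $\epsilon/2$ fraction of the nodes $u$, its restriction below $u$ is $(\epsilon/2)$-far from satisfying this condition.

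The tester samples $O(1/\epsilon)$ nodes $u$. For each one it fixes a representative leaf below every child, and compares $O(1/\epsilon)$ random leaves with their representatives. It also runs the $(\epsilon/4)$-tester for $\mathcal P$ on the representatives, with its error reduced to a small multiple of $\epsilon$. The total is $O(K^2/\epsilon^3)$ queries.

For the lower bound, copy a function on $[n_i]$ below every $u$. The distance of the result to $\mathcal P^*$ equals the distance of the original function to $\mathcal P$. ■

### 6.3 A Long Chain

**Lemma 11** *Let $h$ be a sufficiently large integer, and suppose that $\Gamma$ has a maximal chain of length $L\ge h(h+1)$. Then there is a $\Gamma$-invariant Boolean property that is testable with $h^{10}/\epsilon^4$ queries, and for which every $(2h2^{-h},\epsilon_0)$-tolerant tester makes at least $\sqrt{2^h/5}$ queries.*

**The construction.** In the coset tree, keep only the depths $0,h,2h,\dots,h^2$ and $L$. The new tree has degrees $N_1,\dots,N_{h+1}$, all at least $2^h$. We call its nodes at depth $h$ *cells*. The *density* of a cell is the fraction of its leaves on which $f$ equals 1.

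A *marking* assigns a bit to every node at depths $1,\dots,h$. It is *balanced* if, for every $j\le h$, each node at depth $j-1$ has exactly a $p_j=\lfloor N_j/2\rfloor/N_j$ fraction of its children marked 1. The *name* $\nu\in\{0,1\}^h$ of a cell is the sequence of bits on its path, and $|\nu|$ is the number of ones in $\nu$.

Let $A=2^{10}$ and $k=2^h$, and index strings of length $k$ by names. Under a balanced marking, each name belongs to at most a $2/k$ fraction of the cells. For a letter $a$ and a name $\nu$, define the target density

$$\tau(a,\nu)=\frac1{N_{h+1}}\left\lfloor N_{h+1}\cdot\frac{2a+|\nu|/h}{2A}\right\rfloor .$$

Targets for different pairs $(a,|\nu|)$ differ by at least $1/(4Ah)$. Targets for different letters differ by at least $1/(4A)$.

We say that $f$ *represents* $w$ if, under some balanced marking, every cell with name $\nu$ has density $\tau(w_\nu,\nu)$. Let $\mathcal P$ consist of the functions that represent a member of $\mathrm{Shift}_{A,k}$. It is invariant under all automorphisms of the tree, and hence under $\Gamma$.

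**Reading the representation.** Suppose that $f$ represents $w$. Each of the following procedures can be run with failure probability $\beta$, at a cost polylogarithmic in $1/\beta$.

- *Reading a cell.* Sampling $\tilde O(h^2)$ leaves of a cell determines the pair $(w_\nu,|\nu|)$.
- *Reading a mark.* Let $v$ have depth $j$. The average of $|\nu|$ over the cells below $v$, minus the average below its parent, equals the mark of $v$ minus $p_j$. So reading $\tilde O(h^2)$ random cells determines the mark.
- *Finding a child.* A list of $O(\log(1/\beta))$ random children of a node contains a child with each mark.

Give each node independent coins for these procedures, and reuse them whenever the same call is repeated. Let each procedure return some legal answer on every input.

For an arbitrary $f$, the coins then define a marking $\chi$ and a string $w$. To compute $w_\nu$, start at the root, repeatedly move to the first listed child whose mark under $\chi$ is the next bit of $\nu$, and read the letter of the cell reached. If the walk gets stuck, let $w_\nu=0$.

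**Algorithm 2 (Testing $\mathcal P$)** Let $\alpha=\epsilon/(10h)$. All estimates below are to within $\pm\alpha$, with failure probability $\beta$.

1. For each $j\in[h]$, sample $O(1/\alpha)$ nodes at depth $j-1$. For each one, estimate the fraction of its children marked 1 by $\chi$. Reject if an estimate differs from $p_j$ by more than $2\alpha$.
2. Sample $O(1/\alpha)$ cells. For each one, compute its name $\nu$ and the letter $w_\nu$, and estimate its density. Reject if an estimate differs from $\tau(w_\nu,\nu)$ by more than $2\alpha$.
3. Run the $\alpha$-tester for $\mathrm{Shift}_{A,k}$ on $w$, and output its answer.

**Proof of Lemma 11:** Take $\beta$ to be a sufficiently large constant power of $\epsilon/h$. The query complexity is $h^8\epsilon^{-3}\,\mathrm{polylog}(h/\epsilon)\le h^{10}/\epsilon^4$. If $f\in\mathcal P$, then with probability at least $9/10$ all the calls and estimates actually made are correct, and the algorithm accepts.

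*Soundness.* Fix the coins that define $\chi$ and $w$, and suppose that the algorithm accepts with probability greater than $1/3$. Then:

- at each depth $j-1$, all but an $\alpha$ fraction of the nodes have a fraction of marked children within $3\alpha$ of $p_j$;
- all but an $\alpha$ fraction of the cells have density within $3\alpha$ of the target;
- $w$ is $\alpha$-close to some $w'\in\mathrm{Shift}_{A,k}$.

We can balance $\chi$ by flipping at most a $4\alpha$ fraction of the marks at each depth. This changes the names of at most a $4h\alpha$ fraction of the cells. Under the new marking, at most a $2\alpha$ fraction of the cells have a name on which $w$ and $w'$ differ.

Hence $f$ is within distance $4h\alpha+2\alpha+\alpha+3\alpha\le\epsilon$ of a function that represents $w'$. So an $\epsilon$-far function is accepted with probability at most $1/3$, for every fixing of the coins.

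*The lower bound.* Fix a balanced marking. Let $f_w$ represent $w$ under this marking, with the ones placed first in each cell. For $w\sim\mathcal Y$, the function $f_w$ is $(2h/k)$-close to $\mathcal P$.

To treat $\mathcal N$, view strings as labelings of the leaves of a complete binary tree. Let $\Delta(w,w')$ be the minimum relative Hamming distance between $w$ and $w'\circ\sigma$, over all automorphisms $\sigma$ of that tree.

Take any two balanced markings, and let $\nu,\nu'$ be the two names of a random cell. We claim that

$$\Pr[w_\nu\ne w'_{\nu'}]\ \ge\ \Delta(w,w')\prod_{j=1}^h(2p_j).\tag{4}$$

The proof is by induction on the number of marked levels, the case of no levels being trivial. Let $\Delta_{ab}$ be the value of $\Delta$ on half $a$ of $w$ and half $b$ of $w'$. Then

$$2\Delta(w,w')=\min\{\Delta_{00}+\Delta_{11},\ \Delta_{01}+\Delta_{10}\}.$$

Let $x$ be the fraction of the children of the root whose two marks are $(0,1)$. By balance, the fractions with marks $(1,0)$, $(1,1)$ and $(0,0)$ are $x$, $p_1-x$ and $1-p_1-x\ge p_1-x$, respectively. So the average of $\Delta_{ab}$ over the children is at least

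$$(p_1-x)(\Delta_{00}+\Delta_{11})+x(\Delta_{01}+\Delta_{10})\ \ge\ 2p_1\Delta(w,w').$$

Applying the induction hypothesis below each child proves (4).

The product in (4) is at least $(1-2^{-h})^h\ge1/2$. Cells with different letters have densities at least $1/(4A)$ apart. Hence every function that represents $w'$ is at distance at least $\Delta(w,w')/(8A)$ from $f_w$.

The binary tree has fewer than $2^k$ automorphisms. So the number of strings $w$ with $\Delta(w,w')\le1/50$ for some $w'\in\mathrm{Shift}_{A,k}$ is at most

$$2^k\cdot A^{3k/4}\cdot2^kA^{k/50}=2^{-0.3k}A^k .$$

Thus for $w\sim\mathcal N$, with probability at least $9/10$ we have $\mathrm{dist}(f_w,\mathcal P)>1/(400A)>\epsilon_0$. Claim 8 completes the proof. ■

**Proof of Theorem 3:** Let $d$ be sufficiently large in terms of $a$. Let $\kappa_a$ be the bound that Lemma 3 gives on the growth of groups with a $d$-bounded chain. If $\kappa(\Gamma)>\kappa_a$, then a maximal chain of $\Gamma$ is not $d$-bounded, and there are two cases.

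If $L>d$, apply Lemma 11 with $h=\lfloor\sqrt d\rfloor-1$ and let $B=h^{10}$. For large $d$ we have $2h2^{-h}\le B^{-a}<\epsilon_0$ and $\sqrt{2^h/5}\ge B^a$.

Otherwise some component $H_i$ has degree $n>(2K)^d$, where $K=\log|H_i|\ge1$. Apply Claim 10 and let $B=c_0K^2$, for a sufficiently large absolute constant $c_0>1/\epsilon_0$. Since $B\le(2K)^{O(1)}$, for large $d$ we have $(\log n)/n\le B^{-a}$ and $\sqrt n/5\ge B^a$. ■

## 7 The Characterization

**Proof of Theorem 1:** Suppose that the growth is bounded. Apply Theorem 2 to an optimal $(\epsilon/4)$-tester, with $\delta=\epsilon/4$. For a suitable $C\ge3$, we obtain a nonadaptive algorithm that makes at most $M$ queries and with probability at least $2/3$ outputs

$$\mathrm{dist}(f,\mathcal P)-\epsilon/2\ \le\ \hat\epsilon\ \le\ \mathrm{dist}(f,\mathcal P)+\epsilon/4 .$$

This gives Item 2. Accepting when $\hat\epsilon\le\epsilon/2$ gives a nonadaptive $(\epsilon/4,\epsilon)$-tolerant tester. Since $1/M\le\epsilon/4$, Items 3 and 4 follow.

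Conversely, suppose that one of Items 2–4 holds with constant $C$, and take $\epsilon=\epsilon_0/3$. In each case, every invariant Boolean property has an $(\Omega(1/M),\epsilon_0)$-tolerant tester making $O(M)$ queries:

- For Item 2, accept when the estimate is at most $2\epsilon_0/3$.
- For Item 3 this is immediate.
- For Item 4, run the nonadaptive tester on $f\circ\gamma$ for a uniform $\gamma\in\Gamma$. By transitivity each query is uniformly distributed. By [PRR04, Claim 3], a tester with $M$ such queries yields an $(\Omega(1/M),\epsilon)$-tolerant tester with $O(M)$ queries.

If the growth were unbounded, then Theorem 3 would apply for every $a$ to some $\Gamma\in\mathcal G$. The property it provides has $M\le B^{C'}$, where $C'$ depends only on $C$. For sufficiently large $a$, the tolerant tester above contradicts the second item of Theorem 3. ■
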